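# Counting What Is Missing: A Short Proof That Generative Decision Trees Are Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Decision Trees (GeDTs) turn a learned decision tree into a joint density over features and class. Correia, Peharz and de Campos showed that this density converges almost surely in $l_1$ when the cells shrink and the number of leaves is $o(n/\log n)$. Their argument rests on the Vapnik–Chervonenkis theory of data-dependent partitions. In this paper, we give a self-contained proof of about one page. Because both densities have total mass one, it suffices to show that the leaves do not receive too *few* samples. That follows from the lower tail of a binomial variable, applied to the rectangles of a fixed grid. The proof needs no symmetrisation, shattering or counting of partitions. As a separate extension, we show that $o(n)$ leaves suffice for trees with threshold splits, and that this order cannot be improved.

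## 1 Introduction

Decision Trees (DTs) are among the standard tools for prediction on tabular data. A DT describes only the class given the features, so it has no direct answer when a feature it asks about is missing. Correia, Peharz and de Campos [6] address this by placing a density in each leaf. The result is a *Generative Decision Tree* (GeDT), in which missing features can be integrated out, and an ensemble of these is a *Generative Forest* (GeF). Their main theorem [6, Theorem 2] says that a GeDT with uniform leaves converges to the true joint density. Bayes consistency for every subset of observed features follows from it.

The difficulty is that the same sample both chooses the cells and estimates their probabilities. The proof in [6] handles this by controlling all partitions that the learner could return. It bounds their growth function through the Vapnik–Chervonenkis (VC) dimension of rectangles and Sauer's lemma. It then invokes two theorems of Lugosi and Nobel [12], one for the features and one for the class, and multiplies the two limits. Those theorems depend in turn on the VC inequality, and hence on symmetrisation.

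We show that none of this machinery is needed. The $l_1$ distance between two densities is twice the mass by which one falls short of the other, so only *lower* bounds on sample counts matter. Such bounds are easy to make uniform, since a cell contains at least as many samples as any rectangle inside it. We therefore round each cell inwards to a grid that is fixed before the data are seen. The only probabilistic tools are Markov's inequality, a union bound and the Borel–Cantelli lemma. The only analytic tool is approximation of an integrable function by a continuous one.

## 2 Notation and Background

We adopt the setting of [6]. The features $\mathbf X=(X_1,\dots,X_m)$ take values in a product $\mathcal X$ of compact subsets of $\mathbb R$, and the class $Y$ takes values in $\{1,\dots,K\}$. Their distribution $\mathbb P^*$ has a density $p^*(\mathbf x,y)$, on which we impose no boundedness or smoothness. As in [6], we state the results for continuous features. Discrete features are covered in Appendix A.4.

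The dataset $\mathcal D_n$ consists of $n$ independent draws from $\mathbb P^*$. For $A\subseteq\mathcal X$, we write $\mathbb P^*(A)$ for the probability that $\mathbf X\in A$, and $\mathbb P^*(A,y)$ for the probability that moreover $Y=y$. The fraction of samples that lie in $A$ and have class $y$ is $\hat{\mathbb P}(A,y)$. We set $a_+=\max(a,0)$ and $\|f\|=\sum_y\int|f(\mathbf x,y)|\,d\mathbf x$.

**Decision Trees.** A *rectangle* is the intersection of $\mathcal X$ with a product of intervals of any type. The leaf cells of a DT learned from $\mathcal D_n$ form a finite partition $\mathcal A^n$ of $\mathcal X$ into rectangles, and $A^n_{\mathbf x}$ denotes the cell containing $\mathbf x$. The learner may use the features, the labels and extra randomness in any way. A *threshold tree* is a binary DT whose tests have the form $x_i<t$ or $x_i\le t$.

**Generative Decision Trees.** The construction in [6, Algorithm 1] weights each edge of the DT by the fraction of the parent's samples that follow it. We consider leaves that carry the uniform density on their cell, multiplied by the class proportions in that cell. This presupposes cells of positive volume. The weights along a path telescope to the fraction of all samples that reach the leaf, so the GeDT density is

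$$
p(\mathbf x,y)=\frac{\hat{\mathbb P}(A,y)}{\operatorname{vol}(A)}\qquad\text{for }\mathbf x\in A\in\mathcal A^n. \tag{1}
$$

A leaf without samples has weight zero, in agreement with (1). We use no other property of GeDTs.

## 3 Consistency from Lower Bounds

The following is the main theorem of [6].

**Theorem 1.** *Suppose that the rectangular leaf cells $\mathcal A^n$ satisfy*

*i) $|\mathcal A^n|\log(n)/n\to0$ almost surely, and*

*ii) $\mathbb P^*(\{\mathbf x:\operatorname{diam}(A^n_{\mathbf x})>\gamma\})\to0$ almost surely, for every $\gamma>0$.*

*Then the GeDT density (1) satisfies $\|p-p^*\|\to0$ almost surely.*

All proofs are in Appendix A, and A.1 contains the whole proof of Theorem 1. It is organised around the *shortfall*

$$
S_n=\sum_{A\in\mathcal A^n}\sum_y\big(\mathbb P^*(A,y)-\hat{\mathbb P}(A,y)\big)_+ ,
$$

which is the total probability that the leaves are missing. A deterministic inequality shows that, under condition ii), it is enough to prove $S_n\to0$. A binomial tail bound then shows that no rectangle misses more than a fraction $\varepsilon$ of its probability, plus a term of order $\log(n)/(\varepsilon n)$. Summed over the leaves, the first terms add up to $\varepsilon$, and the second vanish by condition i).

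The consequences for missing values drawn in [6] follow in a few lines. A predictor based on $\mathbf X_o\subseteq\mathbf X$ is *Bayes consistent* if the error probability of its most probable class tends almost surely to the least error achievable from $\mathbf X_o$.

**Corollary 1.** *In the setting of Theorem 1, the predictor $p(Y\mid\mathbf X_o)$ is Bayes consistent for every $\mathbf X_o\subseteq\mathbf X$.*

**Corollary 2.** *The same holds for a GeF that averages the predictors of a fixed number of such GeDTs.*

## 4 Removing the Logarithm

The logarithm in condition i) is the price of locating each leaf separately on a global grid. In a threshold tree, we can instead round each split relative to the cell that it divides. The rounded trees are then counted by the Catalan numbers, and the logarithm disappears. Theorem 1 does not rely on this extension.

**Theorem 2.** *For threshold trees, Theorem 1 and its corollaries remain true when condition i) is weakened to $|\mathcal A^n|/n\to0$ almost surely.*

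The order $o(n)$ cannot be relaxed to $cn$ for any $c>0$. Let $X_1$ be uniform on $[0,1]$, and split this interval into $k=\lceil cn\rceil$ equal cells, so that condition ii) holds. The error $\|p-p^*\|$ is at least the total length of the cells without samples, which has expectation $(1-1/k)^n\to e^{-1/c}>0$. Since the error is bounded by 2, it cannot tend to zero almost surely.

## 5 Related Work

Histograms on data-dependent partitions were studied by Chen and Zhao [5], by Zhao, Krishnaiah and Chen [17], and by Lugosi and Nobel [12]; see also [8, Chapter 21]. The framework of [12] allows cells far more general than rectangles, and our proof does not replace it in that generality. It remains in use for trees, for example in the work of Angelim and Leite [1] on conditional densities.

The closest precedent for our argument is the analysis of trees by Breiman, Friedman, Olshen and Stone [3, Chapter 12] and by Gordon and Olshen [9]. They control every cell up to a relative error and an additive term of order $\log(n)/n$. Proposition 2 below is a one-sided, rectangular form of that type of inequality, which they derive by VC methods. Cell-by-cell bounds also appear in Scott and Nowak [14] for dyadic trees, and in Bettinger, Portier and Saumard [2] for VC classes of cells. Wager and Walther [15] approximate leaves from inside and outside by a finite family of rectangles, assuming a density bounded above and below.

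Our ingredients are classical as well. The positive-part identity is the one behind Scheffé's lemma [13], and the quantile grid comes from the usual proof of the Glivenko–Cantelli theorem. The tail bound uses Chernoff's method, and approximation by a continuous function is the standard treatment of histogram bias [7, 12]. Our contribution is to combine them so that only inner approximations and lower tails are ever needed. The uniform bound then has a direct proof of a few lines, valid for every density.

Regarding Theorem 2, the usual complexity bounds for threshold trees carry a logarithmic factor, whether they use the VC dimension [11] or count splits at data points [16]. Chen, Davis and Rubin [4] bound the summed deviation over partitions into rectangles of bounded aspect ratio, a restriction that we do not need. We have not checked Theorem 2 against the exact hypotheses of [17], and we claim no priority for its statement.

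## 6 Conclusion

A GeDT with shrinking cells is consistent as soon as its leaves miss a vanishing amount of probability. Rounding the leaves inwards to a grid reduces this to one binomial estimate, which proves the theorem of [6] under its original assumptions. Rounding the splits instead gives the best possible order for the number of leaves of a threshold tree.

## Appendix A: Theoretical Results

### A.1 The main theorem

We prove two propositions and then combine them. The first is deterministic.

**Proposition 1.** *For every $\varepsilon>0$ there is a $\gamma>0$, independent of $n$, the data and the partition, such that*

$$
\tfrac12\|p-p^*\|\le S_n+\mathbb P^*(\{\mathbf x:\operatorname{diam}(A^n_{\mathbf x})>\gamma\})+2\varepsilon .
$$

*Proof.* Choose a continuous $g$ with $\|p^*-g\|\le\varepsilon$. Since $\mathcal X$ is compact, there is a $\gamma>0$ such that each $g(\cdot,y)$ varies by at most $\varepsilon/(K\operatorname{vol}(\mathcal X))$ on any set of diameter at most $\gamma$. Call a cell *small* if its diameter is at most $\gamma$, and let $c_{A,y}$ be any value of $g(\cdot,y)$ on $A$. Then

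$$
\sum_{A\text{ small}}\sum_y\int_A|p^*(\mathbf x,y)-c_{A,y}|\,d\mathbf x\le2\varepsilon. \tag{2}
$$

Fix a small cell $A$ and a class $y$, and write $c=c_{A,y}$. We use $(a+b)_+\le a_++b_+$ twice. In the first line, we also use that $c-p$ is constant on $A$.

$$
\begin{aligned}
\int_A(p^*-p)_+
&\le\int_A(p^*-c)_++\big(c\operatorname{vol}(A)-\hat{\mathbb P}(A,y)\big)_+\\
&\le\int_A(p^*-c)_++\Big(\int_A(c-p^*)\Big)_++\big(\mathbb P^*(A,y)-\hat{\mathbb P}(A,y)\big)_+\\
&\le\int_A|p^*-c|+\big(\mathbb P^*(A,y)-\hat{\mathbb P}(A,y)\big)_+ .
\end{aligned}
$$

On the other cells, use $(p^*-p)_+\le p^*$. Summing over cells and classes and applying (2), we find that $\|(p^*-p)_+\|$ is at most the claimed bound. Finally, $p$ and $p^*$ both have total mass one, so $\|(p^*-p)_+\|=\frac12\|p-p^*\|$. ∎

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Almost surely, for all large $n$, every rectangle $A$ and every class $y$ simultaneously satisfy*

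$$
\mathbb P^*(A,y)-\hat{\mathbb P}(A,y)\le\varepsilon\,\mathbb P^*(A,y)+\frac{(4m+2)\log n}{\varepsilon n}. \tag{3}
$$

*Proof.* Each $X_i$ has a continuous distribution function, so we can cut the $i$th axis into $n$ intervals, each of probability $1/n$. A *grid rectangle* is a rectangle whose sides are unions of consecutive such intervals. There are at most $n^{2m}$ nonempty grid rectangles, and they do not depend on the data.

For a grid rectangle $B$ and a class $y$, the count $N=n\hat{\mathbb P}(B,y)$ is binomial with parameters $n$ and $q=\mathbb P^*(B,y)$. Since $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$,

$$
\mathbb E\,e^{-\varepsilon N}=\big(1-q(1-e^{-\varepsilon})\big)^n\le e^{-\varepsilon(1-\varepsilon)nq}.
$$

By Markov's inequality, the event $N<(1-\varepsilon)nq-t$ has probability at most $e^{-\varepsilon t}$. Take $t=(2m+2)\log(n)/\varepsilon$. The probability that this event occurs for some pair $(B,y)$ is then at most $Kn^{-2}$. By the Borel–Cantelli lemma, almost surely it occurs for no pair once $n$ is large.

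Now let $A$ be any rectangle. Shrink each of its sides to the union of the grid intervals that it contains, obtaining a possibly empty grid rectangle $B\subseteq A$. On each axis, the part removed lies within two grid intervals, so $\mathbb P^*(A\setminus B)\le2m/n$. Hence

$$
\hat{\mathbb P}(A,y)\ge\hat{\mathbb P}(B,y)\ge(1-\varepsilon)\mathbb P^*(B,y)-\frac tn\ge(1-\varepsilon)\mathbb P^*(A,y)-\frac{2m+t}{n}.
$$

For $n\ge3$, this implies (3). ∎

**Theorem 1 (restated).** *Under conditions i) and ii), $\|p-p^*\|\to0$ almost surely.*

*Proof.* Fix $\varepsilon\in(0,1)$. The right side of (3) is nonnegative, so it also bounds the positive part of the left side. Summing over cells and classes gives, almost surely for all large $n$,

$$
S_n\le\varepsilon+\frac{K(4m+2)}{\varepsilon}\cdot\frac{|\mathcal A^n|\log n}{n}.
$$

The last term tends to zero by condition i). Proposition 1 and condition ii) then give $\limsup_n\frac12\|p-p^*\|\le3\varepsilon$ almost surely. Taking $\varepsilon=\frac12,\frac13,\dots$ completes the proof. ∎

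### A.2 Missing values

**Corollaries 1 and 2 (restated).** *For every $\mathbf X_o\subseteq\mathbf X$, the GeDT and GeF predictors are Bayes consistent.*

*Proof.* For a predictor $r(y\mid\mathbf x_o)$, define

$$
d(r)=\sum_y\int\big|r(y\mid\mathbf x_o)-p^*(y\mid\mathbf x_o)\big|\,p^*(\mathbf x_o)\,d\mathbf x_o .
$$

Let $\hat y$ maximise $r(\cdot\mid\mathbf x_o)$ and let $y^*$ maximise $p^*(\cdot\mid\mathbf x_o)$. Since $r(\hat y\mid\mathbf x_o)\ge r(y^*\mid\mathbf x_o)$,

$$
p^*(y^*\mid\mathbf x_o)-p^*(\hat y\mid\mathbf x_o)\le\sum_y|r(y\mid\mathbf x_o)-p^*(y\mid\mathbf x_o)|.
$$

Thus the error probability of $r$ exceeds the Bayes error by at most $d(r)$.

The GeDT predictor satisfies $r(y\mid\mathbf x_o)\,p(\mathbf x_o)=p(\mathbf x_o,y)$, whichever class distribution it returns when $p(\mathbf x_o)=0$. The integrand of $d(r)$ is therefore at most

$$
r(y\mid\mathbf x_o)\,|p^*(\mathbf x_o)-p(\mathbf x_o)|+|p(\mathbf x_o,y)-p^*(\mathbf x_o,y)|.
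$$

Marginalisation does not increase $l_1$ distance, so $d(r)\le2\|p-p^*\|\to0$ almost surely. This proves Corollary 1. Corollary 2 follows because $d$ is convex. ∎

### A.3 Threshold trees with $o(n)$ leaves

Here the grid is replaced by the following family of sets.

**Proposition 3.** *For every integer $M\ge1$ there is a family $\mathcal F$ of at most $(4m+8)^M$ measurable sets, independent of the data, with the following property. If $U$ is a union of leaf cells of a threshold tree with $s$ splits, then some $W\in\mathcal F$ satisfies $W\subseteq U$ and $\mathbb P^*(U\setminus W)\le s/M$.*

*Proof.* Let $B$ be a rectangle with $\mathbb P^*(B)=j/M$, where $j\ge1$ is an integer. For each coordinate, fix a partition of that axis into $j$ intervals that cut $B$ into *slabs* of probability $1/M$. This is possible because $\mathbf X$ has a density. Discarding one slab leaves a rectangle $B'$ before it and a rectangle $B''$ after it, either of which may be empty.

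Define $\mathcal F(B)$ by recursion on $j$, starting from $\mathcal F(\emptyset)=\{\emptyset\}$. Its members are $\emptyset$, $B$, and all unions $W'\cup W''$ with $W'\in\mathcal F(B')$ and $W''\in\mathcal F(B'')$, over all choices of coordinate and discarded slab. We take $\mathcal F=\mathcal F(\mathcal X)$, for which $j=M$.

Let $f_j$ be the largest size of $\mathcal F(B)$ for a given $j$, with $f_0=1$. Then

$$
f_j\le2+m\sum_{a+b=j-1}f_af_b\le(m+2)\sum_{a+b=j-1}f_af_b .
$$

The Catalan numbers satisfy $C_0=1$, $C_j=\sum_{a+b=j-1}C_aC_b$ and $C_j\le4^j$. By induction, $f_j\le(m+2)^jC_j\le(4m+8)^j$.

It remains to show that, for every $B$ as above, some $W\in\mathcal F(B)$ lies in $B\cap U$ and misses at most $s/M$ of its probability. This is trivial for $B=\emptyset$, and otherwise we use induction on $s$. If $s=0$, then $U$ is $\emptyset$ or $\mathcal X$, and we take $W=\emptyset$ or $W=B$.

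If $s>0$, the root compares some $x_i$ with a threshold $t$. Along coordinate $i$, discard the slab whose interval contains $t$. Then $x_i<t$ on $B'$ and $x_i>t$ on $B''$. On each of these two rectangles, membership of $U$ is thus decided by one subtree of the root, which we regard as a tree on all of $\mathcal X$. The two subtrees have $s-1$ splits in total. The induction hypothesis supplies $W'\subseteq B'\cap U$ and $W''\subseteq B''\cap U$, which together miss at most $(s-1)/M$. The discarded slab costs at most a further $1/M$, so $W=W'\cup W''$ works. ∎

**Theorem 2 (restated).** *For threshold trees satisfying condition ii) and $|\mathcal A^n|/n\to0$ almost surely, $\|p-p^*\|\to0$ almost surely, and both corollaries hold.*

*Proof.* Fix $\varepsilon>0$ and apply Proposition 3 with $M=\lceil\varepsilon^2n/\log(4m+8)\rceil$, so that $|\mathcal F|\le(4m+8)e^{\varepsilon^2n}$. Hoeffding's inequality [10] states that a binomial variable $N$ with parameters $n$ and $q$ satisfies $\Pr(q-N/n>\varepsilon)\le e^{-2\varepsilon^2n}$. Hence

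$$
\mathbb P^*(W,y)-\hat{\mathbb P}(W,y)\le\varepsilon\quad\text{for all }W\in\mathcal F\text{ and all }y, \tag{4}
$$

except with probability at most $K(4m+8)e^{-\varepsilon^2n}$. By the Borel–Cantelli lemma, (4) holds almost surely for all large $n$.

For each class $y$, let $U_y$ be the union of the leaf cells with $\mathbb P^*(A,y)>\hat{\mathbb P}(A,y)$, and let $W_y\subseteq U_y$ be given by Proposition 3. Then

$$
\begin{aligned}
S_n&=\sum_y\big(\mathbb P^*(U_y,y)-\hat{\mathbb P}(U_y,y)\big)\\
&\le\sum_y\Big(\mathbb P^*(W_y,y)-\hat{\mathbb P}(W_y,y)+\frac{|\mathcal A^n|}{M}\Big)
\le K\varepsilon+\frac{K|\mathcal A^n|}{M}.
\end{aligned}
$$

The last term tends to zero because $M$ grows linearly in $n$. Taking $\varepsilon=\frac12,\frac13,\dots$ shows that $S_n\to0$ almost surely. Proposition 1 and condition ii) now give $\|p-p^*\|\to0$ almost surely, which is all that the proof of the corollaries uses. ∎

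### A.4 Discrete features

Suppose that there are also discrete features, with finitely many joint states $z$. Volume now means Lebesgue measure times counting measure, and the proofs of Proposition 1 and the corollaries are unchanged.

Splitting each cell according to $z$ can only increase $S_n$, since the positive part is subadditive. For each $z$, this produces at most $|\mathcal A^n|$ rectangles in the continuous coordinates. If the continuous splits are thresholds, these rectangles are the cells of a threshold tree with at most $|\mathcal A^n|$ leaves. The bounds on $S_n$ in A.1 and A.3 were obtained one class at a time, so they apply with the pair $(z,y)$ in the role of the class. If all features are discrete, $S_n\to0$ by the strong law of large numbers. Both theorems therefore hold for discrete and mixed features as well.
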